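# Inverse Moments of Compound Wishart Matrices of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound Wishart matrix has the form $Q=A^*BA$, where $A$ is an $m\times n$ Gaussian matrix and the shape $B$ is any $m\times m$ matrix. For positive definite $B$, Kumari (2018) proved in the real ($\beta=1$) and complex ($\beta=2$) cases that the $c$-th inverse moment of $Q$ is finite exactly when $c<\beta(m-n+1)/2$.

We determine how far this criterion extends by finding the exact threshold for every real, complex and quaternion shape. Remove the common kernel of $B$ and $B^*$. Apart from square matrices $A$ and real skew-symmetric shapes, which we also settle, the threshold is
$$\min\{\tau(B),\ \beta(m-n+1)/2\},$$
where $\tau(B)$ is given explicitly by linear algebra and does not depend on $n$. The proof bounds the lower tail of the smallest singular value of $Q$ from both sides. The bounds differ by a squared logarithm, and each is attained.

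## List of Notations

| Symbol | Meaning |
|---|---|
| $\mathbb F$, $\beta$ | $\mathbb R$, $\mathbb C$ or $\mathbb H$, and its real dimension |
| $\mathbb F^m$ | column vectors, with scalars on the right and inner product $\operatorname{Re}(x^*y)$ |
| $\operatorname{Im}\nu$ | $\nu-\operatorname{Re}\nu$ |
| $H$, $K$, $r$ | $(B+B^*)/2$, $(B-B^*)/2$, and the rank of $B$ |
| $\sigma(M)$ | smallest singular value of $M$ |
| $L(t)$ | $\log(2+1/t)$ |
| $\lesssim$, $\asymp$ | inequality and equivalence, up to constants independent of the small parameters |

Ranks of matrices are taken over $\mathbb F$. Dimensions, and ranks of real quadratic forms, are taken over $\mathbb R$ unless stated otherwise.

## An Overview

Compound Wishart matrices go back to Speicher [12]. Formulas for inverse moments of Wishart-type matrices were found by Graczyk, Letac and Massam [6], Matsumoto [8], and Collins, Matsumoto and Saad [2], under a restriction on the order of the moment. Kumari [7, Part I] showed that the restriction $c<\beta(m-n+1)/2$ is necessary and sufficient. Her definition admits any shape, but her theorem assumes that the shape is positive definite. She leaves the quaternion case and more general models for future work.

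Our contributions are as follows.

**(i)** We find the exact threshold for all shapes and for $\beta=1,2,4$ (Theorem 2.3.1). Beyond $m$, $n$ and $\beta$, it depends on the behavior of $u^*Bu$ near its zeros.

**(ii)** No shape has more inverse moments than a positive definite one, with one exception: a real skew-symmetric shape with $n=m$.

**(iii)** In the complex case, the answer is governed by the position of $0$ relative to the numerical range of $B$. We list all possible thresholds (Corollary 2.3.3). Non-integer values occur, and they are all at least $(m+1)/2$.

The closest earlier work on non-Hermitian shapes that we know concerns the complex case. Gallay and Serre [5] and Dunkl et al. [3] study the density of $u^*Bu$ for a random unit vector $u$, which corresponds to $n=1$. Shah [11] proves quantitative upper bounds for the lower tail of the smallest singular value of a Haar compression of $B$. Our constants depend on $B$, so our results do not imply those bounds. We obtain instead the exact exponent for each shape, including the degenerate ones.

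Three familiar devices enter the proofs: testing a matrix on a random vector, as in [10], Esseen's Fourier bound [4], and the second-order criterion for regular zeros [1, Chapter 20]. For standard quaternion linear algebra, see [9].

Chapter 1 defines $\tau(B)$ and shows that it governs the small values of $u^*Bu$. Chapter 2 passes from vectors to matrices and proves the main results. Chapter 3 lists two open questions, and the appendix contains three lemmas on quadratic maps.

# Chapter 1. Shapes and Their Null Vectors

In this chapter, we divide shapes into three types and attach an exponent to each. We then estimate the volume of the set on which $u^*Bu$ is small.

## 1.1 Compound Wishart matrix

**Definition 1.1.1.** Let $B$ be an $m\times m$ matrix over $\mathbb F$. Let $A$ be an $m\times n$ matrix over $\mathbb F$ whose $\beta mn$ real coordinates are independent standard Gaussians. Then $Q=A^*BA$ is the *compound Wishart matrix* of shape $B$. It is *non-degenerate* if it is almost surely invertible. For real $c>0$, its *$c$-th inverse moment* is $\mathbb E\{\operatorname{Tr}|Q|^{-c}\}$, where $|Q|=(Q^*Q)^{1/2}$.

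For positive definite $B$, this is the moment considered in [7]. Invertibility of $Q$ is the non-vanishing of a real polynomial in $A$. So $Q$ is non-degenerate as soon as one value of $A$ makes it invertible.

We call $B$ *reduced* if $\ker B\cap\ker B^*=\{0\}$. Every shape is unitarily similar to $B'\oplus0$ with $B'$ reduced, and both shapes give the same law of $Q$. It therefore suffices to study reduced shapes.

We call $B$ *alternating* if $\mathbb F=\mathbb R$ and $B^*=-B$. By polarization, these are the only nonzero shapes for which $u^*Bu$ vanishes identically.

**Lemma 1.1.2.** *If $B$ is not alternating, then $Q$ is non-degenerate if and only if $n\le r$. If $B$ is alternating, the condition is that $n\le r$ and $n$ is even.*

*Proof.* Necessity is clear, and the alternating case follows by taking a symplectic basis.

Otherwise write $B=XY^*$, where $X,Y$ are $m\times r$ matrices of rank $r$. For $n=r$, the matrix $Q=(A^*X)(Y^*A)$ is almost surely invertible, with a nonzero top-left entry. By induction, it remains to show that an invertible non-alternating matrix $C$ of size at least 2 has an invertible non-alternating compression to a hyperplane $w^\perp$.

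The vectors $w\ne0$ for which $x^*Cx$ does not vanish identically on $w^\perp$ form a non-empty open set. Choose one with $w^*C^{-1}w\neq0$. If $x\in w^\perp$ lies in the kernel of the compression, then $Cx=w\lambda$ for a scalar $\lambda$. Hence $0=w^*x=w^*C^{-1}w\lambda$, and $x=0$. ∎

## 1.2 The exponent of a shape

For the rest of this chapter, $B$ is reduced and not alternating. Consider the quadratic map $f:\mathbb F^m\to\mathbb F$ and its differential,
$$f(u)=u^*Bu,\qquad df_u(y)=u^*By+y^*Bu .$$
For a scalar $\lambda$, we have $f(u\lambda)=\bar\lambda f(u)\lambda$. For $\nu\in\mathbb F$, put
$$f_\nu=\operatorname{Re}(\bar\nu f),\qquad T_\nu u=Hu\operatorname{Re}\nu-Ku\operatorname{Im}\nu,\qquad N_\nu=\ker T_\nu .$$
Since $Bu\bar\nu+B^*u\nu=2T_\nu u$, we get
$$\operatorname{Re}\big(\bar\nu\,df_u(y)\big)=2\operatorname{Re}(y^*T_\nu u).\tag{1.1}$$
So $T_\nu$ is the symmetric operator of the real quadratic form $f_\nu$. Also, the orthogonal complement of the image of $df_u$ is $\Lambda_u=\{\nu:T_\nu u=0\}$.

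Suppose that $\nu\ne0$ and $0\neq u\in N_\nu$. The vectors $Hu$ and $Ku$ are not both zero, so $Ku=0$ exactly when $\operatorname{Re}\nu=0$. It follows that
$$\Lambda_u=\begin{cases}\mathbb R\nu&\text{if }\operatorname{Re}\nu\neq0,\\ \operatorname{Im}\mathbb F&\text{if }\operatorname{Re}\nu=0.\end{cases}\tag{1.2}$$

**Definition 1.2.1.** A *null vector* is a vector $u\neq0$ with $f(u)=0$. It is *regular* if $df_u$ maps onto $\mathbb F$. The *exponent* $\tau=\tau(B)$ is defined in three cases.

(a) $B$ is *anisotropic* if it has no null vector. Then $\tau=\infty$.

(b) $B$ is *regular* if it has a regular null vector. Then $\tau=\beta$.

(c) Otherwise $B$ is *critical*. Choose a null vector $u$ and $\nu\neq0$ with $u\in N_\nu$. Put
$$N=N_\nu,\qquad R=\{k\in N:df_k(N)=0\},$$
$$e=\beta m-\dim N,\qquad e'=\dim N-\dim R.$$
Let $d=\beta-1$ if $\nu$ is real, and $d=1$ otherwise. Then
$$\tau=\begin{cases}\dfrac e2+d&\text{if }N\setminus R\text{ contains a null vector},\\[2mm] \dfrac{e+d}2+\dfrac{e'}4&\text{otherwise.}\end{cases}$$

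Proposition 1.3.1 will show that $\tau$ does not depend on the choices in (c).

A non-invertible reduced shape is always regular. Indeed, a nonzero $k\in\ker B$ is null, and $df_k(y)=k^*By$ is onto because $B^*k\neq0$. The next lemma describes the critical shapes.

**Lemma 1.2.2.** *Let $B$ be critical, with $u$ and $\nu$ as above. After replacing $\nu$ by $-\nu$ if necessary, one of the following holds.*

*(i) $f_\nu\ge0$, and $\nu$ is real if $\mathbb F=\mathbb H$.*

*(ii) $\mathbb F=\mathbb H$, $\operatorname{Re}\nu=0$, and $K$ has rank at most one.*

*(iii) $\mathbb F=\mathbb H$, $\nu$ is neither real nor imaginary, and $T_\nu$ has exactly two negative eigenvalues, counted with multiplicity.*

*Proof.* Suppose first that $\Lambda_u=\mathbb R\nu$, so that $\ker df_u$ has codimension $\beta-1$. An indefinite form has a zero at which its differential is nonzero. Hence Lemma A.3 forces $f_\nu$ to be semidefinite on $\ker df_u$. After a change of sign, $T_\nu$ has at most $\beta-1$ negative eigenvalues.

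The operator $T_\nu$ commutes with right multiplication by every scalar that commutes with $\nu$. If $\nu$ is central, the number of negative eigenvalues is thus divisible by $\beta$. It is then zero, which gives (i).

Otherwise $\mathbb F=\mathbb H$, $\nu$ is neither real nor imaginary, and the number is 0 or 2. Let $j$ be a unit quaternion orthogonal to $1$ and $\nu$. It anticommutes with $\operatorname{Im}\nu$, so
$$T_\nu(kj)=2Kk(\operatorname{Im}\nu)j\neq0\qquad\text{for }0\ne k\in N.\tag{1.3}$$
The null vector $uj$ therefore lies outside $N$, and $f_\nu$ cannot be semidefinite. This gives (iii).

By (1.2), the remaining case is $\mathbb F=\mathbb H$ and $\operatorname{Re}\nu=0$. Here $Ku=0$, $Hu\neq0$ and $\ker df_u=\{y:\operatorname{Re}(y^*Hu)=0\}$. Suppose that $K$ has rank $s\ge2$. In a suitable basis, $y^*Ky=\sum_{l\le s}\bar y_l\,i\,y_l$. So the set
$$M=\{y:y^*Ky=0,\ Ky\neq0\}$$
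contains $(1,j,0,\dots,0)$. It is a submanifold of codimension 3, so it is not contained in the subspace $\{y^*Hu=0\}$ of codimension 4. Take $y\in M$ with $y^*Hu\neq0$, and multiply it by a nonzero scalar so that $y\in\ker df_u$.

We claim that $\operatorname{Im}df_y$ maps $\ker df_u$ onto $\operatorname{Im}\mathbb H$. If not, (1.1) gives an imaginary $\nu'\neq0$ such that $Ky\nu'$ is a nonzero real multiple of $Hu$. Multiplying by $y^*$ yields $y^*Hu=0$, a contradiction.

Lemma A.3 now produces a regular null vector, which is impossible. Thus (ii) holds. ∎

## 1.3 Small values of the quadratic map

For a bounded Borel set $O\subseteq\mathbb F^m$, let
$$V_O(t)=\operatorname{vol}\{a\in O:|f(a)|\le t\}.$$

**Proposition 1.3.1.** *Suppose that $B$ has a null vector.*

*(i) If $O$ is compact and $0\notin O$, then $V_O(t)\lesssim t^\tau L(t)$.*

*(ii) There is a null vector such that $V_O(t)\gtrsim t^\tau$ as $t\to0$, for each of its neighborhoods $O$. If $B$ is regular, any regular null vector will do. If $B$ is real and critical, any null vector will do.*

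*Proof.* Suppose that $u$ is a regular null vector. Then (ii) holds because $f$ is a submersion at $u$. All nonzero vectors of $u\mathbb F$ are regular null vectors. So, for $\nu\ne0$, the form $f_\nu$ vanishes on a $\beta$-dimensional subspace that meets its kernel trivially. Lemmas A.1 and A.2 give (i).

Now let $B$ be critical. By compactness, it suffices to estimate the volume near each null vector.

*Step 1: a common description of the three cases.* We find a real subspace $E=N\oplus Y$ and an orthogonal decomposition $f=f_0+g+g_1$. The components $g$ and $g_1$ take values in spaces of dimensions $d$ and $d_1$, and the following properties hold:

- (P1) $\dim Y=e-d_1$, and $|f_0(k+y)|\asymp|y|^2$ for $k\in N$, $y\in Y$;
- (P2) $g_1=0$ on $N$;
- (P3) $(g,g_1)|_E$ is a submersion at every null vector of $N$;
- (P4) it suffices to estimate the volume within $E$, near the null vectors of $N$.

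In every case, $f_0$ is the component of $f$ in the space (1.2).

In cases (i) and (ii) of Lemma 1.2.2, take $E=\mathbb F^m$, $Y=N^\perp$ and $d_1=0$. Property (P1) is clear in case (i). In case (ii) we have $N=\ker K$ and $f_0(a)=a^*Ka$, and (P1) holds because $K$ has rank at most one. By (P1), all null vectors lie in $N$. Property (P3) follows from (1.2).

In case (iii), identify $\mathbb C$ with $\mathbb R+\mathbb R\nu$, and take $j$ as in (1.3). Let $Y$ be the sum of the positive eigenspaces of $T_\nu$. Then $E$ is a complex subspace of real codimension 2. Let $g$ be the component of $f$ in $\mathbb C\cap\nu^\perp$, and let $g_1$ be its component in $\mathbb Cj$. Thus $d_1=2$, and (P1) holds. For $k\in N$,
$$k^*Kk=(k^*Hk)(\operatorname{Re}\nu)(\operatorname{Im}\nu)^{-1}\in\mathbb C,$$
which proves (P2).

Every quaternion line meets $E$ nontrivially. By (P1), every null vector is therefore $k\lambda$ with $k\in N$ and $|\lambda|=1$. Multiplication by $\lambda$ preserves volume and $|f|$, so we only need to work near $k$. By (1.3) and (P1), the null vector $kj$ is not in $E$. Hence $\mathbb H^m=E\oplus kj\mathbb C$, and
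$$E\times\mathbb C\ni(a,z)\longmapsto a(1+jz)$$
is a local diffeomorphism at $(k,0)$. Since $|f(a(1+jz))|=(1+|z|^2)|f(a)|$, we obtain (P4). Finally, $df_k$ vanishes on $k\mathbb H$, so $df_k(E)=df_k(\mathbb H^m)=\nu^\perp$. This is (P3).

*Step 2: a null vector $k_0\in N\setminus R$.* Here $g|_N$ is a submersion at $k_0$. For $d=1$, this follows from the definition of $R$. For $d=3$, the space $N=\ker H$ is a quaternion subspace. On it, $df_{k_0}(y)=2\operatorname{Im}(y^*Kk_0)$ is either zero or onto $\operatorname{Im}\mathbb H$. For $d=0$ we have $N=R$, and this step does not arise.

By (P2) and (P3), $g_1$ is a submersion in the directions of $Y$. So there are local coordinates $(g,k',g_1,y')$ on $E$, where $k'$ is linear in $k$ and $y'\in\mathbb R^{e-2d_1}$ is linear in $y$. In these coordinates $N=\{g_1=0,\ y'=0\}$, so $|y|\asymp|g_1|+|y'|$. Therefore
$$|f|\asymp|g|+|g_1|+|y'|^2 .$$
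The local volume is $\asymp t^{d+d_1+(e-2d_1)/2}=t^{e/2+d}$.

*Step 3: a null vector $k_0\in R$.* Now $(g,g_1)$ is a submersion in the directions of $Y$. Take local coordinates $(k,g,g_1,y')$, where $y'\in\mathbb R^{e-2d_1-d}$ is linear in $y$. Since $g(k)=f(k)$ on $N$, at the point $k+y$ we have
$$|y|\asymp|g-f(k)|+|g_1|+|y'|.$$
Combining this with (P1) gives
$$|f|\asymp|g|+|g_1|+|y'|^2+|f(k)|^2 .$$
So the local volume is bounded above and below by constant multiples of expressions of the form
$$t^{(e+d)/2}\operatorname{vol}\{k\in N\text{ near }k_0:\ |f(k)|\le C\sqrt t\,\}.\tag{1.4}$$

The map $f|_N$ factors through $N/R$. If $N\setminus R$ has no null vector, then $|f(k)|\asymp\operatorname{dist}(k,R)^2$. In this case (1.4) is $\asymp t^{(e+d)/2+e'/4}$, and both assertions follow.

Suppose that $N\setminus R$ has a null vector $k$. If $d=1$, then $g|_N$ is indefinite and has rank at least 2. If $d=3$, then $g|_N$ vanishes on $k\mathbb H$ and is a submersion at each nonzero point of that line. By Lemma A.1, its component in any direction has rank at least 8. In both cases, Lemma A.2 bounds (1.4) by a multiple of $t^{e/2+d}L(t)$. Together with Step 2, this proves both assertions. ∎

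# Chapter 2. Finiteness of Inverse Moments

In this chapter, we estimate the probability that $Q$ has a small singular value. We deduce the finiteness condition, make it explicit, and give some examples.

## 2.1 Motivation

For a positive definite shape, $Q$ lies between two positive multiples of $A^*A$. This comparison proves [7, Theorem 2.3.5], and it shows that $Q$ is nearly singular only when $A$ is. For a general shape, $Q$ can be singular while $A$ has orthonormal columns. Both sources of small singular values must be measured.

**Statement of problem:** for every non-degenerate $Q$, find $\alpha$ such that the $c$-th inverse moment is finite exactly for $c<\alpha$.

## 2.2 The smallest singular value near zero

Let $B$ be reduced, and scale it so that $\|B\|\le1$. For a bounded Borel set $D$ of $m\times n$ matrices, put
$$p(\varepsilon)=\mathbb P(\sigma(Q)\le\varepsilon),\qquad \Gamma_D(\varepsilon)=\operatorname{vol}\{A\in D:\sigma(A^*BA)\le\varepsilon\}.$$

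**Lemma 2.2.1.** *If $D$ is a Euclidean ball centered at zero, then $p(\varepsilon)\asymp\Gamma_D(\varepsilon)$.*

*Proof.* The Gaussian density is bounded below on $D$. For the other direction, homogeneity gives
$$\Gamma_{2^lD}(\varepsilon)=2^{l\beta mn}\Gamma_D(4^{-l}\varepsilon)\le2^{l\beta mn}\Gamma_D(\varepsilon)\qquad(l\ge0).$$
Now sum over dyadic shells. ∎

Call a vector $u$ *admissible* if $Bu\neq0$ and there is an $m\times(n-1)$ matrix $A_0$ such that $A_0^*Bu=0$ and $A_0^*BA_0$ is invertible. For $n=1$, only $Bu\ne0$ is required.

**Lemma 2.2.2.** *(i) Let $D$ be invariant under right multiplication by unitary matrices, and let $D_1$ be the set of first columns of its elements. For some constant $C$,*
$$\Gamma_D(\varepsilon)\lesssim\int_{\{a\in D_1:\ |f(a)|\le C\varepsilon\}}\frac{da}{(\varepsilon+|Ba|)^{\beta(n-1)}}.$$

*(ii) Every admissible $u$ has a neighborhood $O$ such that, for small $\varepsilon$ and $\sqrt\varepsilon\le\rho\le1$,*
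$$p(2\varepsilon)\gtrsim\rho^{\beta(m-n+1)}\,V_O(\varepsilon/\rho^2).$$

*Proof.* Let $v$ be uniform on the unit sphere of $\mathbb F^n$. It lies within distance $s\le1$ of a given $\mathbb F$-line with probability $\asymp s^{\beta(n-1)}$. Write $A=(a,A')$, where $a$ is the first column. For the first basis vector $e_1$,
$$Qe_1=\begin{pmatrix}f(a)\\ A'^*Ba\end{pmatrix}.$$

(i) Suppose that $A\in D$ and $\sigma(Q)\le\varepsilon$. Then $|Qv|\le C\varepsilon$ whenever $v$ is within $\varepsilon$ of the line through a least right singular vector. Fubini's theorem and the invariance of $D$ give
$$\varepsilon^{\beta(n-1)}\Gamma_D(\varepsilon)\lesssim\operatorname{vol}\{A\in D:|Qe_1|\le C\varepsilon\}.$$
For fixed $a$, the matrices $A'$ in a bounded set with $|A'^*Ba|\le C\varepsilon$ have volume $\lesssim(\varepsilon/(\varepsilon+|Ba|))^{\beta(n-1)}$. This proves (i).

(ii) The case $n=1$ follows by scaling, so let $n\ge2$. Choose $\eta,\delta>0$ such that $\sigma(A'^*BA')\ge\delta$ on the $\eta$-ball around $A_0$. For such $A'$, we have $|Qv|\ge\delta|v|$ on $e_1^\perp$. Hence the second smallest singular value $\sigma_2(Q)$ is at least $\delta$.

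Choose $O$ so that, for $x\in O$, we have $|Bx|\asymp1$ and the subspace $\{A':A'^*Bx=0\}$ passes within $\eta/2$ of $A_0$. This subspace has codimension $\beta(n-1)$. So for $a=\rho x$, the matrices $A'$ in the $\eta$-ball with $|A'^*Ba|\le\varepsilon$ have volume $\gtrsim(\varepsilon/\rho)^{\beta(n-1)}$. For a large centered ball $D$, we obtain
$$\operatorname{vol}\{A\in D:|Qe_1|\le2\varepsilon,\ \sigma_2(Q)\ge\delta\}\gtrsim\rho^{\beta m}\,V_O(\varepsilon/\rho^2)\,(\varepsilon/\rho)^{\beta(n-1)}.$$

By invariance, we may replace $e_1$ by $v$ on the left and average over $v$. The two conditions then force $\sigma(Q)\le2\varepsilon$. They also force $v$ to lie within $2\varepsilon/\delta$ of a line determined by $Q$. So the left side is $\lesssim\varepsilon^{\beta(n-1)}\Gamma_D(2\varepsilon)$, and Lemma 2.2.1 finishes the proof. ∎

**Theorem 2.2.3.** *Let $B$ be reduced and let $Q$ be non-degenerate. Put*
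$$\alpha=\begin{cases}1&\text{if }B\text{ is alternating},\\ \beta/2&\text{if }B\text{ is not alternating and }n=m,\\ \min\{\tau(B),\ \beta(m-n+1)/2\}&\text{otherwise}.\end{cases}\tag{2.1}$$
*Then, as $\varepsilon\to0$,*
$$\varepsilon^\alpha\ \lesssim\ \mathbb P(\sigma(Q)\le\varepsilon)\ \lesssim\ \varepsilon^\alpha\log^2(1/\varepsilon).$$

*Proof.* Put $\gamma=\beta(m-n+1)/2$. In the first five steps, $B$ is not alternating.

*Step 1: $p(\varepsilon)\gtrsim\varepsilon^\gamma$.* By Lemma 1.1.2, there is an $m\times(n-1)$ matrix $A_0$ with $A_0^*BA_0$ invertible. Since $r>n-1$, there is $u$ with $|u|<1$, $Bu\neq0$ and $A_0^*Bu=0$. Apply Lemma 2.2.2(ii) with $\rho=\sqrt\varepsilon$, noting that $V_O(1)>0$.

*Step 2: $p(\varepsilon)\gtrsim\varepsilon^\tau$ if $n<r$ and $\tau<\infty$.* We apply Lemma 2.2.2(ii) with $\rho=1$. For this we need an admissible vector among those given by Proposition 1.3.1(ii).

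If $Bu\neq0$, the compression of $B$ to the hyperplane $(Bu)^\perp$ has rank at least $r-2\ge n-1$. By Lemma 1.1.2, $u$ is admissible unless $\mathbb F=\mathbb R$, $n\ge2$ and $f$ vanishes on that hyperplane. A nonzero real quadratic form vanishes on at most two hyperplanes. These exceptional $u$ therefore lie in at most two subspaces, each of codimension at least $r-1\ge2$. Also, $\ker B$ has codimension $\beta r\ge2\beta$.

So the non-admissible vectors lie in finitely many subspaces of codimension greater than $\beta$. If $B$ is regular, its regular null vectors form a submanifold of codimension $\beta$, and one of them is admissible.

If $B$ is critical, it is invertible. Every nonzero vector is then admissible, unless $\mathbb F=\mathbb R$ and $f$ vanishes on a hyperplane. In that event the hyperplane contains an admissible null vector, and Proposition 1.3.1(ii) applies to it.

*Step 3: the upper bound for invertible $B$.* Let $O=\{1/2\le|a|\le1\}$. Here $|Ba|\asymp|a|$, so Lemmas 2.2.1 and 2.2.2(i) give
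$$p(\varepsilon)\lesssim\sum_{l\ge0}4^{-l\gamma}\,V_O(C4^l\varepsilon).$$
If $B$ is anisotropic, then $V_O(t)=0$ for small $t$, and the sum is $\lesssim\varepsilon^\gamma$.

Otherwise, the terms with $4^l\varepsilon>1$ sum to $O(\varepsilon^\gamma)$. There are $O(L(\varepsilon))$ other terms. By Proposition 1.3.1(i), each is $\lesssim\varepsilon^{\min\{\tau,\gamma\}}L(\varepsilon)$. This proves the theorem for invertible $B$ and $n<m$.

*Step 4: $n=m$.* Steps 1 and 3 for the identity shape show that a square Gaussian matrix $Z$ satisfies
$$\mathbb P(\sigma(Z)\le s)\asymp s^\beta.\tag{2.2}$$
Since $\sigma(Q)\ge\sigma(B)\sigma(A)^2$, we get $p(\varepsilon)\lesssim\varepsilon^{\beta/2}$. Step 1 gives the lower bound.

*Step 5: non-invertible $B$.* Here $\tau=\beta$ and $n\le r<m$, so $\alpha=\beta$. For $n<r$, the lower bound is Step 2.

For $n=r$, write $B=XY^*$ with $Y^*Y=I_r$. Then $Z=Y^*A$ is a square Gaussian matrix, and $\sigma(Q)\lesssim\sigma(Z)$ for bounded $A$. By (2.2) and Lemma 2.2.1, the matrices $Z$ in the unit ball with $\sigma(Z)\le s$ have volume $\asymp s^\beta$. Letting the other coordinates of $A$ range over a unit ball gives $p(\varepsilon)\gtrsim\varepsilon^\beta$.

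For the upper bound, fix a unit vector $k_0\in\ker B$. Then $b=B^*k_0$ is a nonzero vector of $(\ker B)^\perp$. Write $a=k_0\lambda+k'+z$, where $k'\in\ker B$ is orthogonal to $k_0\mathbb F$ and $z\perp\ker B$. Split $z=(z_1,z')\in\mathbb F\times\mathbb F^{r-1}$, with $z_1$ the coordinate along $b$. Then $|Ba|\gtrsim|z'|$ and
$$f(a)=|b|\,\bar\lambda z_1+(k'+z)^*Bz .$$
Integrating first over $\lambda$ in Lemma 2.2.2(i), and using $n\le r$, we get
$$p(\varepsilon)\lesssim\varepsilon^\beta\int_{|z_1|\le1}\frac{dz_1}{(\varepsilon+|z_1|)^\beta}\int_{|z'|\le1}\frac{dz'}{(\varepsilon+|z'|)^{\beta(n-1)}}\lesssim\varepsilon^\beta L(\varepsilon)^2 .$$

*Step 6: alternating $B$.* Now $B$ is invertible and $n$ is even. Write $A=(a_1,a_2,A'')$ and consider the skew-symmetric matrix
$$B'=B-BA''(A''^*BA'')^{-1}A''^*B .$$
The Schur complement formula gives $|(Q^{-1})_{12}|=1/|a_1^*B'a_2|$.

The matrix $B'$ agrees with $B$ on $\ker(A''^*B)$, which has dimension at least 2. So two singular values of $B'$ are at least $\sigma(B)$, and $\mathbb E\{|B'a_2|^{-1}\}<\infty$. Given $a_2$ and $A''$, the variable $a_1^*B'a_2$ is centered Gaussian with standard deviation $|B'a_2|$. Hence $\mathbb P(|a_1^*B'a_2|\le\varepsilon)\asymp\varepsilon$.

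All off-diagonal entries of $Q^{-1}$ have the same distribution, and its diagonal is zero. Since $\sigma(Q)=1/\|Q^{-1}\|$, we conclude that $p(\varepsilon)\asymp\varepsilon$. ∎

## 2.3 The finiteness condition

We can now solve the problem of Section 2.1.

**Theorem 2.3.1.** *Let $Q$ be a non-degenerate real, complex or quaternion compound Wishart matrix with reduced shape $B$, and let $\alpha$ be given by (2.1). For every real $c>0$,*
$$\mathbb E\{\operatorname{Tr}|Q|^{-c}\}<\infty\quad\text{if and only if}\quad c<\alpha .$$
*If $\mathbb F=\mathbb C$ and $c$ is an integer, the same condition is necessary and sufficient for $\operatorname{Tr}(Q^{-c})$ to be integrable.*

*Proof.* We have $\sigma(Q)^{-c}\le\operatorname{Tr}|Q|^{-c}\le n\,\sigma(Q)^{-c}$ and
$$\mathbb E\{\sigma(Q)^{-c}\}=c\int_0^\infty\varepsilon^{-c-1}p(\varepsilon)\,d\varepsilon .$$
The first assertion follows from Theorem 2.2.3.

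For the second, sufficiency follows from $|\operatorname{Tr}(Q^{-c})|\le n\,\sigma(Q)^{-c}$. For necessity, let $\mathcal G=\{G:\|G-I_n/2\|\le1/4\}$ and define
$$J(X)=\int_{\mathcal G}\Big|\operatorname{Tr}\Big(\big(G^{-1}X(G^{-1})^*\big)^c\Big)\Big|\,dG .$$
If $J(X)=0$, the polynomial $M\mapsto\operatorname{Tr}((MXM^*)^c)$ vanishes on an open set, and hence everywhere. Taking $M=e_1v^*$ gives $v^*Xv=0$ for all complex $v$, so $X=0$. By continuity and homogeneity, $J(X)\gtrsim\|X\|^c$.

Replacing $A$ by $AG$ replaces $Q^{-1}$ by $G^{-1}Q^{-1}(G^{-1})^*$. For $G\in\mathcal G$, the density of $AG$ is at most a fixed multiple of the density of $A$. Therefore
$$\mathbb E\{\sigma(Q)^{-c}\}\lesssim\mathbb E\{J(Q^{-1})\}\lesssim\mathbb E\{|\operatorname{Tr}(Q^{-c})|\}.\qquad∎$$

By (2.1), $\alpha\le\beta(m-n+1)/2$ except for an alternating shape with $n=m$. In that case the threshold is $1$ instead of $1/2$.

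Next we evaluate $\tau$ in the real and complex cases. Let $W(B)=\{u^*Bu:|u|=1\}$ be the numerical range. For complex $B$ it is convex, by the Toeplitz–Hausdorff theorem.

**Proposition 2.3.2.** *Let $B$ be reduced and not alternating.*

*(i) Let $\mathbb F=\mathbb R$. Then $\tau=\infty$ if $H$ is definite, and $\tau=1$ if $H$ is indefinite. If $H$ is semidefinite of rank $h<m$, then $\tau=h/2$.*

*(ii) Let $\mathbb F=\mathbb C$. Then $\tau=\infty$ if $0\notin W(B)$, and $\tau=2$ if $0$ is an interior point of $W(B)$ in $\mathbb C$. Otherwise, multiply $B$ by a unit scalar so that $H$ is positive semidefinite. Let $h$ be the rank of $H$, and let $K_0$ be the compression of the Hermitian matrix $-iK$ to $\ker H$. Then*
$$\tau=\begin{cases}h+1&\text{if }K_0\text{ is indefinite},\\ h+(1+\operatorname{rank}K_0)/2&\text{if }K_0\text{ is semidefinite}.\end{cases}$$

*Proof.* If $B$ is regular, then $f$ is onto $\mathbb F$, by local openness and homogeneity. If $B$ is critical, Lemma 1.2.2 makes some $f_\nu$ with $\nu\ne0$ semidefinite. These two facts identify the type of $B$ in each listed case.

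In the critical cases, use Definition 1.2.1 with $\nu=1$. Over $\mathbb R$, we have $e=h$ and $d=e'=0$. Over $\mathbb C$, we have $e=2h$, $d=1$, $R=\ker K_0$ and $e'=2\operatorname{rank}K_0$. ∎

**Corollary 2.3.3.** *Fix $1\le n<m$. The thresholds of non-degenerate complex compound Wishart matrices with reduced $m\times m$ shape are exactly*

- *the integers $1,\dots,m-n+1$, and*
- *the numbers $x\in\mathbb Z+\frac12$ with $(m+1)/2\le x\le m-n+1$.*

*For $m\ge3$, the criterion $c<m-n+1$ holds for every $n\le m$ if and only if $0\notin W(B)$.*

*Proof.* A non-integer exponent requires $K_0$ to be semidefinite. In that case let $z\ge1$ be the complex dimension of $\ker K_0$. Since $B$ is reduced, $K$ maps $\ker K_0$ injectively into $(\ker H)^\perp$. Thus $z\le h$, and
$$\tau=\frac{m+1+h-z}{2}\in\Big[\frac{m+1}2,\ m-\frac12\Big].$$
So no other values occur.

For $0\le l\le m-2$, the invertible shapes
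$$I_l\oplus(i)\oplus(-iI_{m-l-1})\qquad\text{and}\qquad\begin{pmatrix}1&i\\ i&0\end{pmatrix}\oplus I_l\oplus iI_{m-l-2}$$
have exponents $l+1$ and $(m+1+l)/2$, respectively. Together with $I_m$, they realize all the listed values.

Finally, if $m\ge3$ and $0\in W(B)$, then $\tau<m$, so the criterion fails for $n=1$. If $0\notin W(B)$, it holds for all $n\le m$ by (2.1). ∎

## 2.4 Examples and remarks

**Example 2.4.1 (both bounds are attained).** For an anisotropic shape, Steps 1 and 3 of Theorem 2.2.3 give $p(\varepsilon)\asymp\varepsilon^\alpha$.

For the upper bound, take $\mathbb F=\mathbb C$, $m=3$, $n=2$ and $f(a)=\bar a_1a_2+|a_3|^2$. Here $\alpha=2$. Multiply $A$ on the right by a unitary matrix depending only on its third row, so that its rows become $(x_1,y_1)$, $(x_2,y_2)$ and $(s,0)$ with $s\ge0$. These five variables are independent, and
$$\det Q=s^2\bar y_1y_2,\qquad Q_{11}=\bar x_1x_2+s^2 .$$
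If $|x_1x_2|\ge2$ and $s\le1$, then $\sigma(Q)=|\det Q|/\|Q\|\le s^2|y_1||y_2|$. Each of $s^2$, $|y_1|$ and $|y_2|$ has density $\asymp t$ on $(0,1)$. Hence $p(\varepsilon)\gtrsim\varepsilon^2\log^2(1/\varepsilon)$. △

**Example 2.4.2 (quaternion shapes).** A positive definite quaternion shape has threshold $2(m-n+1)$. Now let $n<m$.

- An invertible indefinite Hermitian shape has threshold $1$.
- An invertible skew-Hermitian shape has threshold $3$.
- The shape $\operatorname{diag}(1+i,-1-i,1,\dots,1)$ falls under case (iii) of Lemma 1.2.2, with $\nu=1-i$ and $N=\mathbb C^2\oplus0$. Its threshold is $\min\{2m-1,\ 2(m-n+1)\}$.

The last shape has an indefinite Hermitian part and has null vectors. Nevertheless, for $n\ge2$ it has as many inverse moments as the identity. △

**Remark 2.4.3.** Lemma 2.2.1 holds whenever $A$ has a density that is bounded below near zero and bounded above by $C(1+\|A\|)^{-\beta mn-1}$. So Theorem 2.2.3 and the first assertion of Theorem 2.3.1 hold for all such $A$. In particular, they hold for Gaussian matrices with any mean and any non-singular covariance. △

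# Chapter 3. Future Prospects

Two questions are not settled here.

(I) Theorem 2.2.3 determines the power of $\varepsilon$ for every shape, but in general it only bounds the power of the logarithm. What is the exact order of $p(\varepsilon)$ for each shape?

(II) What is the exponent of the probability that the $k$ smallest singular values of $Q$ are all at most $\varepsilon$? Null vectors should then be replaced by subspaces on which $f$ vanishes.

# Appendix A. Auxiliary Results

**Lemma A.1.** *If a real quadratic form vanishes on a $k$-dimensional subspace that meets its kernel trivially, then its rank is at least $2k$.*

*Proof.* In the quotient by the kernel, the form is non-degenerate. The image of the subspace has dimension $k$ and lies in its own orthogonal complement with respect to the form. ∎

**Lemma A.2.** *Let $F$ be a homogeneous quadratic map from a Euclidean space to $\mathbb R^d$. Suppose that $\langle\nu,F\rangle$ has rank at least $2d$ for every $\nu\neq0$. Then, for bounded $O$,*
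$$\operatorname{vol}\{x\in O:|F(x)|\le t\}\lesssim t^dL(t).$$

*Proof.* Let $X$ be a standard Gaussian vector, and let $\lambda_l(\nu)$ be the eigenvalues of $\langle\nu,F\rangle$. By compactness of the unit sphere, at least $2d$ of them have modulus $\gtrsim|\nu|$. Hence
$$\big|\mathbb E\{e^{i\langle\nu,F(X)\rangle}\}\big|=\prod_l(1+4\lambda_l(\nu)^2)^{-1/4}\lesssim(1+|\nu|)^{-d}.$$
By Fourier inversion, the volume is at most a constant times
$$\mathbb E\{e^{-|F(X)|^2/2t^2}\}\lesssim t^d\int_{\mathbb R^d}\frac{e^{-t^2|\nu|^2/2}}{(1+|\nu|)^d}\,d\nu\lesssim t^dL(t).\qquad∎$$

**Lemma A.3.** *Let $u$ be a null vector, and let $\pi$ be the orthogonal projection onto $\Lambda_u$. Suppose that $y\in\ker df_u$, that $\pi f(y)=0$, and that $\pi\,df_y$ maps $\ker df_u$ onto $\Lambda_u$. Then $f$ has a regular null vector.*

*Proof.* For $x\in\ker df_u$, $w\in\mathbb F^m$ and real $s$,
$$f(u+sx+s^2w)=s^2\Phi_s(x,w),\qquad\text{where }\Phi_s(x,w)=df_u(w)+f(x+sw).$$
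Since $\pi f(y)=0$, there is $w_0$ with $df_u(w_0)=-f(y)$. Then $\Phi_0$ vanishes at $(y,w_0)$ and is a submersion there. By the implicit function theorem, for small $s\neq0$ the map $\Phi_s$ has a nearby zero $(x,w)$ at which it is a submersion. The vector $u+sx+s^2w$ is a regular null vector. ∎
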